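# The Approximation Threshold of Latent Feature Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent feature model (LFM) explains each observation as the sum of a subset of $K$ feature vectors. Yen et al. (2017) showed that, on arbitrary bounded data, a polynomial-time algorithm can come within $\epsilon$ of the best such model by using $O(K/\epsilon)$ features. We determine the best possible trade-off of this kind. Let $\Delta(c)$ be the least distortion per coordinate with which an LFM having $c$ features per dimension can fit pure Gaussian noise. For every $c>0$ and large $K$, any excess error above $\Delta(c)$ is attainable in polynomial time with $cK$ features. Under the standard hardness conjecture for the negatively spiked Wishart model, no excess error below $\Delta(c)$ is attainable. Thus there are data sets that $K$ features fit almost perfectly, but that efficient algorithms cannot fit better than noise. The proof rests on an unconditional theorem: any test that accepts a distribution and has exponentially small acceptance probability after heavy Gaussian noise can be turned into a denoiser.

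## 1. Introduction

Many objects are best described by which of several attributes they possess. The latent feature model (Griffiths & Ghahramani, 2005) expresses this by writing a data matrix as $X\approx ZW$, with $Z$ binary and $W$ real. The binary factor makes the representation compact and interpretable. It also makes fitting the model a combinatorial problem.

Most algorithms with guarantees restrict the data. The spectral method of Tung & Smola (2014) assumes independent features. The algorithm of Slawski et al. (2013) is exact for noiseless identifiable data, but takes time exponential in $K$. Kueng & Tropp (2019) obtain polynomial time for noiseless data under Schur independence, which needs order $K^2$ samples. Gu et al. (2026) allow noise, but require for each feature an observation that contains it alone. For the related problem with two binary factors, the approximation scheme of Velingker et al. (2023) takes time exponential in the rank.

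Yen et al. (2017) proposed a different goal: assume only that the data are bounded, and compete with the best $K$-feature model while using more features. Their Latent Feature Lasso has excess risk $\epsilon$ with $O(K/\epsilon)$ features and $\tilde O(DK/\epsilon^3)$ samples in dimension $D$. This leaves open how much tractability really costs. For instance, could $2K$ features, or even $K$, give arbitrarily small excess error?

A negative answer does not follow from the hardness of parameter recovery, such as the low-degree bounds for independent component analysis (Auddy & Yuan, 2025). A good fit need not contain any true feature, so there is no evident way to extract a planted solution from it.

In this work we find the exact trade-off for every feature budget $cK$. The best excess error is $\Delta(c)$, a quantity defined by Gaussian noise alone. The algorithm that attains it is a simple combination of known quantization ideas. Our main contribution is the matching lower bound, which applies to all polynomial-time algorithms and rests on the conjecture that Bandeira et al. (2020) used for the Sherrington–Kirkpatrick model. Under that conjecture:

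- With exactly $K$ features, the best excess error lies between $1/4$ and $1-2/\pi$. The zero model has error at most $1$.
- Excess error $\epsilon$ takes $\frac K2\log_2\frac1\epsilon+O(K)$ features.
- No constant-factor approximation is possible with $O(K)$ features.

## 2. Problem Setup

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, and $P_V$ for the orthogonal projector onto $V$. Algorithms may use real arithmetic, standard linear algebra and Gaussian random numbers.

Let $X\in\mathbb R^{N\times D}$ have rows of norm at most $1$, and let

$$\mathrm{opt}_K(X)=\min_{Z\in\{0,1\}^{N\times K},\ W\in\mathbb R^{K\times D}}\ \frac1N\|X-ZW\|^2 .$$

**Definition 1.** An algorithm has *guarantee* $(c,a,\epsilon)$ if, for all sufficiently large $K$ and all such $X$, it returns with probability at least $2/3$ a pair $(Z,W)$ with at most $cK$ features and

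$$\frac1N\|X-ZW\|^2\le a\cdot \mathrm{opt}_K(X)+\epsilon .$$

For a distribution on the unit ball, the risk is $r(W)=E\min_z\|x-W^Tz\|^2$, and $r_K^*$ is its infimum over $K$-feature models. Up to a factor $1/2$, this is the risk of Yen et al. (2017).

Our lower bound uses one assumption.

**Hypothesis W** (Bandeira et al., 2020). *Fix $\beta\in(-1,0)$ and $\gamma>1$. We observe $\lceil N/\gamma\rceil$ independent vectors, drawn either from $\mathcal N(0,I_N)$ or from $\mathcal N(0,I_N+\beta xx^T)$ with a common hidden $x$ uniform on $\{\pm N^{-1/2}\}^N$. No randomized polynomial-time algorithm distinguishes the two cases with error probability $o(1)$.*

These parameters lie below the spectral threshold $\beta^2=\gamma$. The hypothesis is supported by low-degree bounds (Bandeira et al., 2020) and by sum-of-squares bounds for a Boolean vector in a random subspace (Ghosh et al., 2020). Known lattice algorithms require essentially noiseless data (Zadik et al., 2022), which a fixed $\beta>-1$ excludes. We do not assume the general low-degree conjecture, which has counterexamples (see Chen & Li, 2026).

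## 3. The Gaussian Distortion of an LFM

For $c>0$ and $g\sim\mathcal N(0,I_n)$, define

$$\Delta(c)=\inf_{n\ge1,\ k\le cn}\ \ \inf_{W\in\mathbb R^{k\times n},\ b\in\mathbb R^n}\ \frac1n\,E\min_{z\in\{0,1\}^k}\|g-b-W^Tz\|^2. \tag{1}$$

This definition makes no reference to computation. The function $\Delta$ is nonincreasing and at most $1$. It stays within a constant factor of Shannon's distortion-rate function.

**Proposition 1.** *There is an absolute constant $C$ such that $4^{-c}\le\Delta(c)\le C\,4^{-c}$ for all $c>0$. Moreover, $\Delta(1)\le1-2/\pi$.*

## 4. Algorithm

Fix $c>0$ and $\epsilon\in(0,1)$. Choose $(n_0,k_0,W_0,b_0)$ that attains (1) to within $\epsilon/4$. This block quantizer has constant size, so it can be searched exhaustively.

**Algorithm 1.**

1. Let $U\in\mathbb R^{D\times K}$ hold the top $K$ right singular vectors of $X$. If $D<K$, first pad $X$ with zero columns.
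2. Lift each row $x$ to the unit vector $p(x)=\big(U^Tx,\sqrt{1-\|U^Tx\|^2}\big)\in\mathbb R^{K+1}$.
3. Draw a Haar orthogonal matrix $O$, shared by all rows, and put $y=\sqrt{K+1}\,Op(x)$.
4. Replace each of the first $\lfloor (cK-1)/(cn_0)\rfloor$ blocks of $n_0$ coordinates of $y$ by its nearest point $b_0+W_0^Tz$. Set the other coordinates to zero, and call the result $\hat y$.
5. Let $\hat x$ be $U$ times the first $K$ coordinates of $O^T\hat y/\sqrt{K+1}$.

The vector $\hat x$ is an affine function of at most $cK-1$ bits, and the function is the same for all rows. One more feature, always present, supplies the offset. So the output is an LFM with at most $cK$ features.

Rotating at random and then applying a fixed quantizer is a standard device (Sakrison, 1968; Vargaftik et al., 2021), as is quantizing in blocks (Jégou et al., 2011). The lift is familiar from inner product search (Neyshabur & Srebro, 2015). Here it lets one $W$ serve rows of all lengths.

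## 5. Analysis

All proofs are in the Appendix.

### 5.1. Risk Analysis

**Theorem 1.** *Algorithm 1, keeping the best of $\lceil 8/\epsilon\rceil$ rotations, runs in polynomial time and has guarantee $(c,1,\Delta(c)+\epsilon)$. For large $K$, a single run on $N\ge 8K/\epsilon^2$ independent samples from any distribution on the unit ball gives $E\,r(\hat W)\le r_K^*+\Delta(c)+\epsilon$.*

### 5.2. Optimality

Algorithm 1 uses only the fact that an LFM has low rank. Our main theorem says that the binary structure is of no further help in the worst case.

**Theorem 2.** *Assume Hypothesis W. For every $c>0$, $a\ge1$ and $0\le\epsilon<\Delta(c)$, no polynomial-time algorithm has guarantee $(c,a,\epsilon)$.*

Theorems 1 and 2 identify $\Delta(c)$ as the exact threshold. With Proposition 1 they give the three consequences listed in the introduction.

The hard instances are close to the textbook model. They have $D=K$, $N=O(K)$, orthogonal features of equal length, independent fair bits and small Gaussian noise. A small fraction of the directions are Gaussian, and the sample is whitened before the last noise is added.

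Theorem 2 also covers any polynomial-time learner that returns $W$ together with an efficient encoder $x\mapsto z$: run it on the uniform distribution over the rows of $X$. Moving to a richer class of representations gains at most a constant factor.

**Corollary 1.** *Assume Hypothesis W, and let $c>0$, $a\ge1$ and $0\le\epsilon<4^{-c}$. No polynomial-time encoder and deterministic polynomial-time decoder can, for all large $K$ and all inputs with $D=K$, use at most $cNK$ bits and produce with probability $2/3$ a matrix $\hat X$ with $\frac1N\|X-\hat X\|^2\le a\cdot\mathrm{opt}_K(X)+\epsilon$.*

These results are asymptotic in $K$, and we have no closed form for $\Delta$. The lower bound does not cover a procedure that outputs $W$ alone, with no efficient way to find the assignments.

### 5.3. From Tests to Denoisers

An algorithm that beats $\Delta(c)$ provides a test: accept a matrix if the algorithm fits it well. This test accepts noisy LFM data and almost never accepts Gaussian data. The next theorem converts its yes/no answers into geometric information.

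Put $q_t=\sqrt{1-e^{-2t}}$. For a random vector $X_0$, write $X_t=e^{-t}X_0+q_tG$, where $G$ is an independent standard Gaussian.

**Theorem 3.** *For $0<\sigma\le1\le t_1$ and $c_0\in(0,1]$, there is $\rho=\rho(\sigma,t_1,c_0)>0$ such that the following holds for all large $m$. Let $X_0\in\mathbb R^m$ be random with $\|X_0\|\le\sqrt m$. Let $T:\mathbb R^m\to\{0,1\}$ be a possibly randomized test with*

$$P\big(T(X_{3\sigma})=1\big)\ge\tfrac12,\qquad P\big(T(X_t)=1\big)\le e^{-c_0m}\quad\text{for all }t\ge t_1. \tag{2}$$

*Using $\mathrm{poly}(m)$ time, samples of $X_0$ and calls to $T$, one can construct a list of randomized maps $v:\mathbb R^m\to\mathbb R^m$, each computable in $\mathrm{poly}(m)$ time with calls to $T$. With probability at least $0.9$, some map in the list satisfies*

$$E\|v(X_\sigma)\|^2\le1,\qquad E\big\langle v(X_\sigma),\,X_0-e^{-\sigma}X_\sigma\big\rangle\ge\rho\sqrt m. \tag{3}$$

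If $X_0$ were standard Gaussian, the residual $X_0-e^{-\sigma}X_\sigma$ would be independent of $X_\sigma$. So (3) is a constant advantage over what Gaussian data allow.

The proof adds noise gradually while steering so that $T$ keeps accepting. If no steering direction is a denoiser, the steering costs little relative entropy. This is impossible, because the process ends in an exponentially unlikely event.

To derive Theorem 2, we view a Wishart instance as a subspace that may contain one nearly Boolean vector, and we add many such vectors of our own. The denoiser cannot tell them apart, so it also denoises the unknown one, which we can then detect.

Denoising by compression is an old idea (Natarajan, 1995; Donoho, 2002; Zafari et al., 2025). Those methods use the reconstruction as the estimate, and need a code that describes the signal but not the noise. Theorem 3 needs only a test. Steering a random process into a set through oracle calls also appears in Etesami et al. (2020), where the running time is polynomial in the inverse measure of the set. Our entropy estimates draw on the analysis of drifts (Lehec, 2013) and of Langevin algorithms (Vempala & Wibisono, 2019).

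## References

Auddy, A. and Yuan, M. Large-dimensional independent component analysis: Statistical optimality and computational tractability. *Annals of Statistics*, 2025.

Bandeira, A., Kunisky, D., and Wein, A. Computational hardness of certifying bounds on constrained PCA problems. *ITCS*, 2020.

Batson, J., Spielman, D., and Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM J. Computing*, 2012.

Borell, C. Positivity improving operators and hypercontractivity. *Math. Zeitschrift*, 1982.

Chen, X. and Li, S. Low-degree hardness rules out eigenvalue tests but not eigenvector tests. arXiv:2611.34728, 2026.

Davidson, K. and Szarek, S. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

Donoho, D. The Kolmogorov sampler. Technical report, Stanford, 2002.

Etesami, O., Mahloujifar, S., and Mahmoody, M. Computational concentration of measure: Optimal bounds, reductions, and more. *SODA*, 2020.

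Ghosh, M., Jeronimo, F., Jones, C., Potechin, A., and Rajendran, G. Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes. *FOCS*, 2020.

Griffiths, T. and Ghahramani, Z. Infinite latent feature models and the Indian buffet process. *NIPS*, 2005.

Gu, Y., Huang, C., and Xu, Z. CRYSTAL: Cluster-geometry-inspired spectral algorithm for binary latent feature models. arXiv:2612.18930, 2026.

Jégou, H., Douze, M., and Schmid, C. Product quantization for nearest neighbor search. *IEEE TPAMI*, 2011.

Kueng, R. and Tropp, J. Binary component decomposition Part II: The asymmetric case. arXiv:1907.13602, 2019.

Lehec, J. Representation formula for the entropy and functional inequalities. *Ann. IHP Probab. Stat.*, 2013.

Lovász, L., Spencer, J., and Vesztergombi, K. Discrepancy of set-systems and matrices. *European J. Combinatorics*, 1986.

Nagda, A. and Wein, A. From weak to strong testing in Gaussian models. arXiv:2609.36050, 2026.

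Natarajan, B. Filtering random noise from deterministic signals via data compression. *IEEE Trans. Signal Processing*, 1995.

Neyshabur, B. and Srebro, N. On symmetric and asymmetric LSHs for inner product search. *ICML*, 2015.

Sakrison, D. A geometric treatment of the source encoding of a Gaussian random variable. *IEEE Trans. Information Theory*, 1968.

Shannon, C. Coding theorems for a discrete source with a fidelity criterion. *IRE Convention Record*, 1959.

Slawski, M., Hein, M., and Lutsik, P. Matrix factorization with binary components. *NIPS*, 2013.

Spencer, J. Six standard deviations suffice. *Trans. AMS*, 1985.

Tung, H.-Y. and Smola, A. Spectral methods for Indian buffet process inference. *NIPS*, 2014.

Vargaftik, S., et al. DRIVE: One-bit distributed mean estimation. *NeurIPS*, 2021.

Velingker, A., Vötsch, M., Woodruff, D., and Zhou, S. Fast $(1+\varepsilon)$-approximation algorithms for binary matrix factorization. *ICML*, 2023.

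Vempala, S. and Wibisono, A. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. *NeurIPS*, 2019.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Yen, I. E.-H., Lee, W.-C., Chang, S.-E., Suggala, A., Lin, S.-D., and Ravikumar, P. Latent Feature Lasso. *ICML*, 2017.

Zadik, I., Song, M. J., Wein, A., and Bruna, J. Lattice-based methods surpass sum-of-squares in clustering. *COLT*, 2022.

Zafari, A., Chen, X., and Jalali, S. Zero-shot denoising via neural compression: Theoretical and algorithmic framework. arXiv:2506.12693, 2025.

## 6. Appendix

Auxiliary notation is local to each subsection.

### 6.1. Proof of Proposition 1

The lower bound holds for every quantizer with at most $2^{cn}$ points (Shannon, 1959). Rounding each coordinate to $\pm\sqrt{2/\pi}$ gives $\Delta(1)\le1-2/\pi$.

For the general upper bound, let $k=16n$ and let $A\in\{\pm1\}^{n\times k}$ be uniformly random. For unit $u$, Khintchine's inequality gives $E\|A^Tu\|_1\ge k/\sqrt2$. Symmetrization and contraction give

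$$E\sup_{\|u\|=1}\big(E\|A^Tu\|_1-\|A^Tu\|_1\big)\le2\sqrt{kn}=8n .$$

So some $A$ satisfies $\|A^Tu\|_1\ge2n\|u\|$ for all $u$. By duality, every $g$ with $\|g\|\le2\sqrt n$ equals $Ay/\sqrt n$ for some $y\in[-1,1]^k$.

For any matrix $A$ with $n$ rows and entries in $[-1,1]$, and any $y\in[-1,1]^k$, there is $s\in\{\pm1\}^k$ with $\|A(y-s)\|_\infty\le C_1\sqrt n$, where $C_1$ is absolute (Spencer, 1985; Lovász et al., 1986). Thus $16n$ features leave a residual in $[-C_1,C_1]^n$. A further $j$ binary digits per coordinate reduce it to $C_12^{-j}$. The event $\|g\|>2\sqrt n$ contributes $o(1)$ to (1) as $n\to\infty$. Hence $\Delta(16+j)\le C_1^24^{-j}$ for all integers $j\ge0$. Monotonicity and $\Delta\le1$ finish the proof. □

### 6.2. Proof of Theorem 1

For every $x$ in the unit ball,

$$\|x-\hat x\|^2\le\|x-UU^Tx\|^2+\frac{\|y-\hat y\|^2}{K+1}.$$

The first term averages to at most $\mathrm{opt}_K(X)$ over the rows, since a $K$-feature LFM has rank at most $K$.

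For each $x$, the vector $y$ is uniform on the sphere of radius $\sqrt{K+1}$. As $K\to\infty$, each block converges in law to $\mathcal N(0,I_{n_0})$ with bounded fourth moments. Only $O(1)$ coordinates are left unquantized. So for large $K$ the second term has mean at most $\Delta(c)+\epsilon/2$. By Markov's inequality, its average over the rows exceeds $\Delta(c)+\epsilon$ with probability at most $1-\epsilon/4$. All rotations therefore fail with probability at most $e^{-2}$.

For the risk, let $\Sigma$ and $\hat\Sigma$ be the population and sample second moment matrices, so that $E\|\hat\Sigma-\Sigma\|^2\le1/N$. Let $P_*$ be the best rank-$K$ projector for $\Sigma$. Its error is at most $r_K^*$. The additional error of $UU^T$ is

$$\langle\Sigma,P_*-UU^T\rangle\le\langle\Sigma-\hat\Sigma,P_*-UU^T\rangle,$$

which has mean at most $\sqrt{2K/N}\le\epsilon/2$. □

### 6.3. Proof of Theorem 3

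Write $X'=X_\sigma=e^{-\sigma}X_0+q_\sigma G'$ and $R=X_0-e^{-\sigma}X'$. For $s\in[\sigma/2,\sigma]$, let

$$F_s(y)=E\,T(e^{-s}y+q_sG),\qquad \mathcal LF(y)=\mathrm{tr}\,\nabla^2F(y)-\langle y,\nabla F(y)\rangle .$$

Differentiating the Gaussian kernel gives

$$\nabla F_s(y)=\frac{e^{-s}}{q_s}E[T\cdot G],\qquad \mathrm{tr}\,\nabla^2F_s(y)=\frac{e^{-2s}}{q_s^2}E\big[T\cdot(\|G\|^2-m)\big], \tag{4}$$

where $T$ is evaluated at $e^{-s}y+q_sG$. It also shows that all partial derivatives of $F_s$ of order at most three are bounded in terms of $\sigma$.

Let $J$ be a sufficiently large fixed power of $m$, and set

$$h=\frac{t_1}{J},\qquad A=q_\sigma^{-2},\qquad \delta=\frac{\sigma}{8t_1},\qquad \Lambda=\frac{8A^2}{\delta},$$

$$B_j=\sqrt{c_0m}\,e^{-\Lambda(t_1-jh)},\qquad \rho=\frac{\delta\sqrt{c_0}\,e^{-\Lambda t_1}}{2A}.$$

Then $A\rho\sqrt m=\delta B_0/2$ and $B_0\le B_j\le\sqrt m$ for $0\le j\le J$.

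**Construction.** Given $X'$, draw $Y_0=e^{-\sigma}X'+q_\sigma G_0$ with a fresh Gaussian $G_0$, and put $s_0=\sigma$. For $0\le j<J$, let $f_j=\nabla F_{s_j}(Y_j)$. Let $\hat f_j$ be the unbiased estimate of $f_j$ obtained from (4) with $m^4$ fresh draws. Its conditional mean squared error is at most $m^{-2}$. With a fresh standard Gaussian $\xi_j$, update

$$Y_{j+1}=e^{-h}Y_j+q_h(\xi_j+u_j),\qquad u_j=\sqrt{h/2}\,\lambda_j\hat f_j . \tag{5}$$

The numbers $\lambda_j$ and $s_{j+1}$ do not depend on the input. They are computed in advance, in order of $j$. Put

$$g_j^2=E\|f_j\|^2,\qquad \ell_j=-E\,\mathcal LF_{s_j}(Y_j).$$

By simulating the first $j$ steps on fresh samples of $X_0$, compute estimates $\Gamma_j\ge1/m$ and $\hat\ell_j$, aiming for

$$g_j+\frac1m\le\Gamma_j\le g_j+\frac3m,\qquad|\hat\ell_j-\ell_j|\le m^{-2}. \tag{6}$$

There are two kinds of step.

- *Push:* if $\hat\ell_j\le B_j\Gamma_j$, set $\lambda_j=\max(\hat\ell_j,0)/\Gamma_j^2$ and $s_{j+1}=s_j$.
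- *Wait:* otherwise, set $\lambda_j=0$ and $s_{j+1}=s_j-h$.

Stop early if $s_{j+1}<\sigma/2$. The list consists of the maps $v_j(X')=\hat f_j/\Gamma_j$.

We always have $\lambda_j\le B_j/\Gamma_j\le m^{3/2}$. Unrolling (5) shows that each fixed moment of $\|Y_j\|$ is at most $\mathrm{poly}(m)$, uniformly in $j$ and $h$. So (4) provides unbiased estimators of $\ell_j$ and, using two independent draws, of $g_j^2$, with polynomial variance. By Chebyshev's inequality, polynomially many simulations ensure (6) for all $j$ with probability $0.9$. Fix such a schedule. Then $E\|\hat f_j\|^2\le\Gamma_j^2$, so every $v_j$ satisfies the first condition in (3).

Suppose, for a contradiction, that none satisfies the second, so that

$$E\langle f_j,R\rangle<\rho\sqrt m\,\Gamma_j\quad\text{for all }j. \tag{7}$$

Below, $O^*(\cdot)$ hides a factor polynomial in $m$ and independent of $j$ and $h$. For random vectors it is meant in every fixed $L^p$ norm. We take $J$ so large that the $O^*(h^{3/2})$ terms are $o(h)$.

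**Step 1: the test keeps accepting.** Let $p_j=EF_{s_j}(Y_j)$. By (2), $p_0\ge1/2$. At a wait step, $p_{j+1}=p_j$ by the semigroup property of Gaussian smoothing. At a push step,

$$Y_{j+1}-Y_j=\sqrt{2h}\,\xi_j+h(\lambda_j\hat f_j-Y_j)+O^*(h^{3/2}),$$

so Taylor's theorem gives $p_{j+1}-p_j=h(\lambda_jg_j^2-\ell_j)+O^*(h^{3/2})$. By (6),

$$\lambda_jg_j^2-\ell_j\ge-m^{-2}-\lambda_j(\Gamma_j^2-g_j^2)\ge-m^{-2}-\frac{6B_j}{m}.$$

Hence $p_j\ge1/2-o(1)$ for all $j$.

**Step 2: a correlation bound.** Let $\tau_j=\sigma+jh$, and define $G_j$ by $Y_j=e^{-\tau_j}X'+q_{\tau_j}G_j$. Let $\kappa_j$ be the relative entropy of the law of $(X_0,G',G_j)$ with respect to the *reference law*, under which $G_j$ is standard Gaussian and independent of $(X_0,G')$. Thus $\kappa_0=0$.

We use the following case of the Donsker–Varadhan inequality. If the conditional law of $\zeta$ given $V$ has mean relative entropy $\mathcal D$ with respect to $\mathcal N(0,I)$, then for every square-integrable $\phi=\phi(V)$,

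$$E\langle\phi,\zeta\rangle-\tfrac12E\|\phi\|^2\le \mathcal D,\qquad\text{and so}\qquad E\langle\phi,\zeta\rangle\le\sqrt{2\mathcal D\,E\|\phi\|^2}. \tag{8}$$

Put $S_j=Y_j-G_j/q_{\tau_j}$ and $\alpha_j=E\langle f_j,S_j\rangle$. With $\tau=\tau_j$, rotate $(G',G_j)$ to

$$\omega'=\frac{e^{-\tau}q_\sigma G'+q_\tau G_j}{q_{\sigma+\tau}},\qquad \omega=\frac{q_\tau G'-e^{-\tau}q_\sigma G_j}{q_{\sigma+\tau}}.$$

Then $Y_j=e^{-\sigma-\tau}X_0+q_{\sigma+\tau}\omega'$, so $f_j$ is a function of $(X_0,\omega')$. The reference law is invariant under the rotation. The chain rule and (8) therefore give $E\langle f_j,\omega\rangle\le g_j\sqrt{2\kappa_j}$.

Since $X'=e^{-\sigma}R/q_\sigma^2+G'/q_\sigma$, we have

$$S_j=e^{-\tau}\Big(X'-\frac{e^{-\tau}G_j}{q_\tau}\Big)=\frac{e^{-\tau-\sigma}}{q_\sigma^2}\,R+\frac{e^{-\tau}q_{\sigma+\tau}}{q_\sigma q_\tau}\,\omega .$$

Both coefficients lie in $[0,A]$ because $\tau\ge\sigma$. With (7), this yields

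$$\alpha_j\le A\Gamma_j\big(\rho\sqrt m+\sqrt{2\kappa_j}\big). \tag{9}$$

**Step 3: the change in entropy over one step.** Let $\eta=\xi_j+u_j$. By the chain rule and convexity, the relative entropy of $(X_0,G',G_j,\eta)$, with respect to the reference law extended by an independent Gaussian, is at most

$$\kappa_j+\tfrac12E\|u_j\|^2\le\kappa_j+\tfrac14h\lambda_j^2\Gamma_j^2 .$$

Rotate $(G_j,\eta)$ to

$$G_{j+1}=\frac{e^{-h}q_{\tau_j}G_j+q_h\eta}{q_{\tau_{j+1}}},\qquad \zeta=\frac{e^{-h}q_{\tau_j}\eta-q_hG_j}{q_{\tau_{j+1}}}.$$

The same relative entropy equals $\kappa_{j+1}$ plus the conditional relative entropy of $\zeta$ given $(X_0,G',G_{j+1})$. We bound the latter from below by (8), with

$$\phi=-\theta\sqrt{h/2}\,\nabla F_{s_j}(Y_{j+1}),\qquad 0\le\theta\le m^{3/2}.$$

The expansions

$$\zeta=\xi_j+u_j-\sqrt{2h}\,(Y_j-S_j)+O^*(h),$$

$$\nabla F_{s_j}(Y_{j+1})=f_j+\sqrt{2h}\,\nabla^2F_{s_j}(Y_j)\,\xi_j+O^*(h)$$

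give

$$E\langle\phi,\zeta\rangle=h\theta\big(\ell_j-\alpha_j-\tfrac12\lambda_jg_j^2\big)+O^*(h^{3/2}),\qquad \tfrac12E\|\phi\|^2=\tfrac14h\theta^2g_j^2+O^*(h^{3/2}).$$

Since $g_j\le\Gamma_j$, we conclude that

$$\kappa_{j+1}-\kappa_j\le h\Big[\tfrac14(\lambda_j+\theta)^2\Gamma_j^2-\theta(\ell_j-\alpha_j)\Big]+o(h). \tag{10}$$

**Step 4: the entropy stays small.** We prove by induction that

$$\kappa_j\le\frac{\delta^2B_j^2}{8A^2}. \tag{11}$$

If (11) holds at $j$, then (9) gives $\alpha_j\le\delta B_j\Gamma_j$.

At a push step, take $\theta=\lambda_j$. The bracket in (10) equals $\lambda_j(\hat\ell_j-\ell_j+\alpha_j)$, which is at most $\delta B_j^2+m^{-1/2}$.

At a wait step, take $\theta=B_j/\Gamma_j$. Since $\hat\ell_j>B_j\Gamma_j$, the bracket is at most $-\frac34B_j^2+\delta B_j^2+m^{-1/2}$.

As $B_j^2=\Omega(m)$, in both cases

$$\kappa_{j+1}\le\kappa_j+hB_j^2\big(2\delta-\tfrac34\mathbf 1_{\rm wait}\big). \tag{12}$$

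Now $B_{j+1}^2\ge(1+2\Lambda h)B_j^2$ and $2\Lambda\delta^2/(8A^2)=2\delta$. This proves (11) at $j+1$.

Divide (12) by $B_j^2$, use $B_{j+1}\ge B_j$, and sum. Since relative entropy is nonnegative, the total duration of the wait steps is at most $\frac83\delta t_1=\sigma/3$. So the construction never stops early.

**Step 5: the contradiction.** Apply $T$ to $e^{-s_J}Y_J+q_{s_J}G$. It accepts with probability $p_J\ge1/2-o(1)$. Under the reference law its input is distributed as $X_t$ with $t=2\sigma+t_1+s_J$, so it accepts with probability at most $e^{-c_0m}$. Data processing gives

$$\kappa_J\ge\big(\tfrac12-o(1)\big)c_0m-\log2 .$$

But (11) gives $\kappa_J\le c_0m/8$. Hence (7) is false. □

### 6.4. Proof of Theorem 2

Write $\Delta=\Delta(c)$. For a large constant $L$, let $n=\lfloor N/L\rfloor$ and $m=Nn$. We identify $\mathbb R^{N\times n}$ with $\mathbb R^m$ and let $N\to\infty$. Let $\mathcal C$ be the cone of $N\times n$ matrices $ZW$ with at most $cn$ features.

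**Lemma 1.** *Fix $\eta\in(0,1)$ and $L\ge L_0(c,\eta)$. For large $N$, a standard Gaussian $N\times n$ matrix $G$ satisfies*

$$P\big(\mathrm{dist}(G,\mathcal C)\le(\sqrt\Delta-3\eta)\sqrt m\big)\le e^{-\eta^2m/5}.$$

*Proof.* Let $k=\lfloor cn\rfloor$, and let $Z\in\{0,1\}^{N\times k}$ have rows $z_i$. By Batson et al. (2012), there are weights $w_i\ge0$, at most $4k$ of them nonzero, with

$$Z^TZ\preceq\sum_iw_iz_iz_i^T\preceq9Z^TZ .$$

Drop the zero rows and round the weights up to integers. The resulting matrix $H$ satisfies $Z^TZ\preceq H\preceq10Z^TZ$. Taking traces shows that the weights are at most $10Nk$. So at most $(2^k\cdot10Nk)^{4k}$ matrices $H$ occur as $Z$ varies.

For each $H$, fix an $\eta\sqrt m$-net of $\{W:\|H^{1/2}W\|\le7\sqrt m\}$ in the seminorm $\|H^{1/2}\cdot\|$, with at most $(1+14/\eta)^{kn}$ points. The union $\mathcal W$ of these nets has size at most $\exp(C(c,\eta)n^2)$, which is at most $e^{\eta^2m/4}$ for large $L$.

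Except with probability $e^{-m/2}$, we have $\|G\|\le2\sqrt m$. An optimal $ZW$ is a projection of $G$, so then $\|H^{1/2}W\|\le7\sqrt m$. Hence some $\tilde W\in\mathcal W$ has $\|Z(W-\tilde W)\|\le\eta\sqrt m$.

For fixed $\tilde W$, the function $\varphi(G)=\min_Z\|G-Z\tilde W\|$ is $1$-Lipschitz, and $E\varphi^2\ge\Delta m$ by (1). Its variance is at most $1$, so $E\varphi\ge\sqrt{\Delta m}-1$. Gaussian concentration gives $P(\varphi\le(\sqrt\Delta-2\eta)\sqrt m)\le e^{-\eta^2m/2}$. A union bound over $\mathcal W$ finishes the proof. □

Let $V$ be the orthogonal complement of the Wishart samples. It has dimension $d=N-\lceil N/\gamma\rceil$, and in the null case it is uniformly random.

**Lemma 2.** *In the spiked case, $V$ has the law of $\mathrm{span}(w,\tilde G)$. Here $\tilde G$ is an $N\times(d-1)$ standard Gaussian matrix and*

$$w=z\cos\psi+g\sin\psi,\qquad\cot\psi=\frac{\theta\chi_d}{\sqrt N},\qquad\theta^2=\frac{-\beta}{1+\beta}, \tag{13}$$

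*where $z$ is uniform on $\{\pm1\}^N$, $g\sim\mathcal N(0,I_N)$, $\chi_d$ is a chi variable with $d$ degrees of freedom, and $z,g,\chi_d,\tilde G$ are independent.*

*Proof.* Given $x$, the space $V$ is the image of a uniform subspace under $(I+\beta xx^T)^{-1/2}$. So it is distributed as the span of $d$ independent Gaussians with covariance $(I+\beta xx^T)^{-1}=I+\theta^2xx^T$. These are the columns of $G+\theta xb^T$, with $G$ and $b\in\mathbb R^d$ independent standard Gaussians. Multiply on the right by an orthogonal matrix with first column $b/\|b\|$, and rescale the first column. □

Now suppose that a polynomial-time algorithm $\mathcal A$ has guarantee $(c,a,\epsilon)$ with $\epsilon<\Delta$. Set

$$\eta=\frac{\sqrt\Delta-\sqrt\epsilon}7,\quad \eta'=\frac\eta{\sqrt a},\quad\sigma=\frac{\eta'^2}{256},\quad t_1=\log\frac2\eta,\quad c_0=\frac{\eta^2}5,$$

and take $\rho$ from Theorem 3. Since $\rho$ does not depend on the law of $X_0$, we may choose the remaining constants afterwards, in this order:

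1. $\delta>0$, small in terms of $\eta'$, $\sigma$ and $\rho$;
2. $L$, large in terms of $c$, $\eta$, $\rho$ and $\delta$;
3. $\gamma>1$ with $1-1/\gamma=\delta^2/L$, so that $d/n\to\delta^2$;
4. $\beta>-1$ with $\theta\ge2\sqrt L/\delta^2$, so that $\|w-z\|\le\delta\sqrt N$ in (13) with probability $1-e^{-\Omega(N)}$.

**Step 1: the hard distribution.** Let $k=n-d+1$. Let $w_1,\dots,w_k$ be independent copies of (13), with sign vectors $z_1,\dots,z_k$. Put

$$B=[w_1,\dots,w_k,\tilde G],\qquad X_0=\sqrt N\,B(B^TB)^{-1/2}O,$$

where $O$ is an independent Haar orthogonal matrix. Thus $X_0/\sqrt N$ is a uniformly random orthonormal basis of the column span of $B$, and $\|X_0\|=\sqrt m$. This law can be sampled in polynomial time.

Let $X'=e^{-\sigma}X_0+q_\sigma G'$ and $R=X_0-e^{-\sigma}X'$. Let $\mathcal E$ be the event that all singular values of $[B,\ G'O^T]/\sqrt N$ lie in $[1-\delta,1+\delta]$. Given the angles $\psi$, the $N\times2n$ matrix $[B,\ G'O^T]$ has independent entries with mean zero, variance one and subgaussian norm bounded by an absolute constant. Its singular values therefore lie in $\sqrt N\pm C\sqrt n$ with probability $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.6.1). So $P(\mathcal E)\to1$ when $L$ is large.

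**Step 2: the algorithm gives a test.** Given $X$, project each row onto the ball of radius $\sqrt n$ to obtain $\bar X$. Run $\mathcal A$ on $\bar X/\sqrt n$ with $K=n$. Let $T$ accept if the output $(Z,W)$ has at most $cn$ features and

$$\|X-\sqrt n\,ZW\|\le(\sqrt\Delta-5\eta)\sqrt m .$$

We verify (2). Let $S=[z_1,\dots,z_k,0]\,O$. Its rows have norm $\sqrt k\le\sqrt n$, and it is an LFM with $k+1\le n$ features. With probability $1-o(1)$,

$$\|X_0-BO\|\le\delta\sqrt m,\qquad\|BO-S\|\le2\delta\sqrt m,\qquad\|X_{3\sigma}-X_0\|\le8\sqrt{\sigma m}.$$

For $\delta\le\eta'/6$, the matrix $X=X_{3\sigma}$ then satisfies $\|X-S\|\le\eta'\sqrt m$. Since $\bar X$ is the projection of $X$ onto a convex set containing $S$, the same bound holds for $\|\bar X-S\|$ and $\|X-\bar X\|$. In particular, $\mathrm{opt}_n(\bar X/\sqrt n)\le\eta'^2$. Whenever $\mathcal A$ succeeds,

$$\|X-\sqrt n\,ZW\|\le\big(\eta'+\sqrt{a\eta'^2+\epsilon}\big)\sqrt m\le(\sqrt\epsilon+2\eta)\sqrt m=(\sqrt\Delta-5\eta)\sqrt m .$$

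So $T$ accepts $X_{3\sigma}$ with probability at least $2/3-o(1)$.

For $t\ge t_1$, both $e^{-t}$ and $1-q_t$ are at most $\eta/2$. Outside the event of Lemma 1,

$$\mathrm{dist}(X_t,\mathcal C)\ge q_t\,\mathrm{dist}(G,\mathcal C)-e^{-t}\sqrt m\ge(\sqrt\Delta-4\eta)\sqrt m ,$$

and $T$ rejects. This proves (2).

**Step 3: the detector.** Construct the list of Theorem 3, independently of the Wishart samples. Given $V$, proceed as follows.

1. Draw $w_2,\dots,w_k$ from (13).
2. Let $X_0/\sqrt N$ be a uniform orthonormal basis of $V+\mathrm{span}(w_2,\dots,w_k)$, and add noise to form $X'$.
3. Let $\Pi$ project onto the orthogonal complement of $\mathrm{span}(X',w_2,\dots,w_k)$.
4. For each $v$ in the list, let $H$ be the column span of $v(X')$ and compute $\Xi=\|P_H\Pi P_V\|_{op}$. Answer "spiked" if some $\Xi$ is at least $\rho/4$.

**Step 4: the null case.** Fix $v$, and condition on $w_2,\dots,w_k$, on $X'$ and on the coins of $v$. This fixes $H$ and $\Pi$. Both the uniform law of $V$ and the likelihood of $X'$ given $V$ are invariant under orthogonal maps that fix $\mathrm{span}(X',w_2,\dots,w_k)$ pointwise. So the conditional law of $V$ is invariant too.

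Hence $\Pi V$ is a rotation-invariant random subspace of the range of $\Pi$, which has dimension $N'\ge N-2n$. Both $\Pi V$ and $\Pi H$ have dimension at most $n$, and $\Xi\le\|P_{\Pi H}P_{\Pi V}\|_{op}$.

Realize $\Pi V$ inside the column span of an $N'\times n$ Gaussian matrix $M$. Standard bounds on extreme singular values (Davidson & Szarek, 2001) give, with probability $1-2e^{-n/2}$,

$$\|P_{\Pi H}M\|_{op}\le3\sqrt n,\qquad s_{\min}(M)\ge\sqrt{N'}-2\sqrt n .$$

Then $\Xi\le3/(\sqrt{L-2}-2)<\rho/4$. By a union bound over the list, the detector errs with probability $e^{-\Omega(N)}$.

**Step 5: the spiked case.** By Lemma 2 we may take $V=\mathrm{span}(w_1,\tilde G)$, so $X_0$ and $X'$ are as in Step 1. Suppose the list contains a map $v$ satisfying (3), and fix it. Since $\langle v(X'),R\rangle\le\|v(X')\|\,\|P_HR\|$, the Cauchy–Schwarz inequality gives

$$E\|P_HR\|^2\ge\rho^2m. \tag{14}$$

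Let $R_j$ be the $j$-th column of $RO^T$. For $j\le k$, let $r_j$ be the component of $w_j$ orthogonal to the columns of $X'$ and to all $w_i$ with $i\ne j$. In particular $r_1=\Pi w_1$. We claim that on $\mathcal E$,

$$\|R_j-r_j\|\le C_\sigma\delta\sqrt N\quad(j\le k),\qquad\|R_j\|\le2\sqrt N\quad(j\le n), \tag{15}$$

where $C_\sigma$ depends only on $\sigma$.

On $\mathcal E$, the matrix $[B,\ G'O^T]$ is within $\delta\sqrt N$ in operator norm of a matrix $[B^\circ,G^\circ]$ with orthogonal columns of length $\sqrt N$. Therefore $X_0O^T$ is within $2\delta\sqrt N$ of $B^\circ$, and $X'O^T$ is within $3\delta\sqrt N$ of $X^\circ=e^{-\sigma}B^\circ+q_\sigma G^\circ$. So $R_j$ is within $5\delta\sqrt N$ of

$$r_j^\circ=B_j^\circ-e^{-\sigma}X_j^\circ,$$

which has length $q_\sigma\sqrt N$. This gives the second bound in (15).

For $j\le k$, the vector $r_j^\circ$ is exactly the component of $B_j^\circ$ orthogonal to the columns of $X^\circ$ and to the $B_i^\circ$ with $i\le k$, $i\ne j$. The Gram matrix of these spanning vectors has smallest eigenvalue at least $(1-e^{-\sigma})N$. Perturbing them by $O(\delta\sqrt N)$ in operator norm therefore changes their projector by $O_\sigma(\delta)$. Hence $\|r_j-r_j^\circ\|=O_\sigma(\delta\sqrt N)$, which proves (15).

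It follows that on $\mathcal E$,

$$\|P_HR\|^2\le2\sum_{j\le k}\|P_Hr_j\|^2+(2C_\sigma^2+5)\delta^2m .$$

Choose $\delta$ so that the last term is at most $\rho^2m/4$. The complement of $\mathcal E$ contributes $o(m)$ to (14), since $E\|R\|^4=O(m^2)$.

The vectors $w_1,\dots,w_k$ are exchangeable jointly with $(X',H,\mathbf 1_{\mathcal E})$. Indeed, the law of $X_0$ given $B$ depends only on the span of $B$, and permuting the $w_j$ while keeping $X_0$ and $G'$ fixed only permutes the columns of $[B,\ G'O^T]$. So (14) implies

$$E\big[\|P_Hr_1\|^2\,\mathbf 1_{\mathcal E}\big]\ge\rho^2N/3 .$$

On $\mathcal E$ we have $\|w_1\|^2\le2N$. Since $w_1\in V$, this gives $\Xi^2\ge\|P_Hr_1\|^2/(2N)$, and thus $E\,\Xi^2\ge\rho^2/6$. As $\Xi\le1$,

$$P(\Xi\ge\rho/4)\ge\frac{\rho^2}6-\frac{\rho^2}{16}\ge\frac{\rho^2}{10}.$$

Allowing for failure of the list, the detector answers "spiked" with probability at least $p_*=\rho^2/12$.

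**Step 6: amplification.** We trade a little signal strength for power tending to one. See Nagda & Wein (2026) for results of this kind in additive Gaussian models.

Choose $\tau>0$ with $\beta_0=e^{2\tau}\beta>-1$, and suppose the samples $Y$ have parameter $\beta_0$. A *trial* forms $Y'=e^{-\tau}Y+q_\tau G$, multiplies all samples by one random diagonal sign matrix, and runs the detector. Run $N^2$ trials with fresh randomness, and answer "spiked" if any trial does. In the null case the error is still $e^{-\Omega(N)}$.

In the spiked case, fix $x$. In each trial the detector sees the model with parameter $\beta$ and a uniform spike, so it accepts with probability at least $p_*$. Whiten $Y$ and $Y'$. Their corresponding coordinates have correlation $e^{-\tau}$ orthogonally to $x$, and correlation $e^{-\tau}\sqrt{(1+\beta_0)/(1+\beta)}\le e^{-\tau}$ along $x$.

Hence the conditional acceptance probability of a trial, as a function of the whitened $Y$, has the form

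$$\pi(y)=E f(e^{-\tau}y+q_\tau G),\qquad 0\le f\le1,\quad Ef\ge p_* .$$

Reverse hypercontractivity (Borell, 1982) states that, under Gaussian measure, $\|\pi\|_{p'}\ge\|f\|_p$ whenever $p'<p<1$ and $e^{-2\tau}\le(1-p)/(1-p')$. Taking $p=\tanh\tau$ and $p'=-p$ gives $E\pi^{-p}\le1/Ef^p\le1/p_*$. By Markov's inequality,

$$P(\pi\le1/N)\le N^{-p}/p_*=o(1).$$

When $\pi>1/N$, some trial accepts with probability at least $1-e^{-N}$.

We have built a polynomial-time test with error $o(1)$ for fixed $\beta_0\in(-1,0)$ and $\gamma>1$. This contradicts Hypothesis W. □

### 6.5. Proof of Corollary 1

Let $\mathcal C\subset\mathbb R^m$ be any set of at most $2^{cm+1}$ points, and put $r=2^{-c}-3\eta$. A ball of radius $r\sqrt m$ has volume at most $(2\pi er^2)^{m/2}$. On $\{\|G\|^2\ge(1-\eta)m\}$, the Gaussian density is at most $(2\pi)^{-m/2}e^{-(1-\eta)m/2}$. The complement of this set has probability at most $e^{-\eta^2m/4}$. Since $2^cr\le1-3\eta$, for large $m$,

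$$P\big(\mathrm{dist}(G,\mathcal C)\le r\sqrt m\big)\le2\big(2^cre^{\eta/2}\big)^m+e^{-\eta^2m/4}\le e^{-\eta^2m/5}.$$

Apply this to the range of the decoder, scaled by $\sqrt n/q_t$, in place of Lemma 1. The proof of Theorem 2 then goes through with $4^{-c}$ in place of $\Delta$ and $\hat X$ in place of $ZW$. □
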